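# Learning Deep Networks from a Few Attributes per Example

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider supervised learning when only $k$ of the $d$ attributes of each training example may be read. The excess risk that remains with unlimited data is called the precision limit. It has been studied for linear predictors, and we determine it for deep networks of bounded path norm in high dimension. For ReLU networks with any fixed number $L$ of hidden layers, it is of order $(\log\log k)^L/k$ under the absolute and hinge losses and $(\log\log k)^{L-1}/k$ under the squared loss. At logarithmic depth it exceeds $1/k$ by a power of $k$. For tanh networks under the absolute and hinge losses, in contrast, it is of order $1/k$ uniformly in the depth. With one hidden layer, these two losses admit the rate $1/k$ exactly when the activation is operator Lipschitz. The upper bounds come from a commutator seminorm that controls polynomial approximation and is stable under composition. The lower bounds come from sharing a real secret along a tree by means of matrix pencils. Along the way, we obtain the sharp dimension-free rate at which polynomials approximate ReLU networks of fixed depth.

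## I. Introduction

A complete training record is often too expensive or too intrusive to collect. A patient may agree to a few tests out of hundreds, and a survey respondent will answer only a short list of questions. The *limited attribute observation* model [1], [2] describes this situation. The learner sees the label of every example and reads at most $k$ of its $d$ attributes. The resulting predictor is evaluated on complete examples.

A basic concern is whether more examples can make up for the unread attributes. For linear regression with the squared loss they can [2], [3]. In general they cannot. Let $x_1,x_2$ be independent random signs, and suppose that either $y=x_1x_2$ for all examples or $y=-x_1x_2$ for all examples. In both cases, the label together with one attribute is a pair of independent random signs. A learner with $k=1$ therefore never finds out which rule is in force.

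Bullins, Hazan, and Koren [4] showed that such an obstruction exists even for linear predictors. They raised the problem of determining the resulting *precision limit*, and their upper and lower bounds do not match. For neural networks there is a further difficulty. From $k$ attributes one can estimate the mean of any polynomial of degree $k$, but when every activation is replaced by a polynomial, the degrees multiply from layer to layer. The question is how much of this cost of depth is real.

### A. Our contributions

We answer this question for networks on $[-1,1]^d$ with arbitrary width and path norm at most one. Table I gives the order of the precision limit for $L\ge1$ hidden layers and large $d$.

| Activation | Loss | Depth | Precision limit |
|---|---|---|---|
| ReLU | absolute, hinge | fixed $L$ | $\Theta\big((\log\log k)^{L}/k\big)$ |
| ReLU | squared | fixed $L$ | $\Theta\big((\log\log k)^{L-1}/k\big)$ |
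| ReLU | all three | $L\ge 1+\ln k$ | $\Omega(k^{\alpha-1})$ for a constant $\alpha>0$ |
| tanh, arctan, sine | absolute, hinge | any $L$ | $\Theta(1/k)$, uniformly in $L$ |

*Table I: The precision limit with $k$ attributes per example.*

The upper bounds hold in every dimension and are attained by a nonadaptive learner that outputs a network. The lower bounds apply to adaptive learners that may output any function. We also identify the property that separates the two kinds of activation: whether the activation remains Lipschitz when it is applied to Hermitian matrices.

The proofs show that the polynomial degree needed to approximate all ReLU networks with $L$ hidden layers within $\varepsilon$, in all dimensions, is $\Theta(\varepsilon^{-1}(\log\log\varepsilon^{-1})^{L-1})$ for fixed $L$. For tanh networks, degree $O(1/\varepsilon)$ suffices at every depth. This gives distribution-free agnostic learners with the same exponents in their running time.

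The linear case $L=0$ needs only the classical inequalities of Jackson and Bernstein, and it serves as the base of our inductions. Our contribution concerns hidden layers.

### B. Related work

Ben-David and Dichterman [1] introduced the model. Efficient algorithms for linear regression were given in [2], [3], and we use the $\ell_1/\ell_\infty$ normalization of [2]. The lower bounds in [4] are polynomially small for the absolute loss and exponentially small for the hinge loss. The upper bound there is of order $\sqrt{1-k/d}$, which is not small when $d\gg k$.

The path norm is a standard measure of network capacity [5]. Norm-bounded networks have been learned through polynomial and kernel approximations [6]–[8], but layerwise approximation of a ReLU network has degree $O(L/\varepsilon)^L$. Sampling $k$ paths gives root mean square error of order $L/\sqrt k$ [9]. A network can also be viewed as a nested expectation. Quantum algorithms estimate nested expectations of fixed depth at cost $1/\varepsilon$ up to logarithmic factors [10], and quantum query algorithms yield polynomials [11]. We find the exact correction to $1/\varepsilon$, prove that it is necessary, and show that it disappears at all depths for tanh.

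Several ingredients come from earlier work. The operator in Section III-A is a variant of the one Belovs [12] used to turn a dual polynomial into an adversary matrix. The failure of the absolute value to be operator Lipschitz goes back to McIntosh [13] and Kato [14], and the matrices in Section IV-B are of the classical type found in [13], [15]. Aleksandrov and Peller [16] proved that this failure has size $\log\log$. Lemma 3(b) is a form of their estimate, with a proof included. Hiding a secret behind low-degree polynomials is due to Shamir [17], and the link between $k$-wise indistinguishability and approximate degree is developed in [18]. To our knowledge, the propagation of the seminorm through a network, the lossless last step in Lemma 4, and the iterated sharing scheme of Section IV are new.

Section II defines the problem and the learner. Section III proves the approximation bounds, and Section IV constructs the hard distributions. Section V combines them into the main theorems. Section VI discusses what remains open.

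## II. Problem Formulation and the Learner

Let $\mathcal X=[-1,1]^d$, and let $\|f\|_\infty$ be the supremum of $|f|$ on $\mathcal X$. Fix a $1$-Lipschitz activation $\sigma:\mathbb R\to\mathbb R$, and write $\sigma_s(z)=\sigma(sz)/s$ for $s>0$. Define

$$
\mathcal F_0=\{x\mapsto\langle w,x\rangle+b:\ \|w\|_1\le1,\ b\in\mathbb R\},
$$

$$
\mathcal F_L=\Big\{b+\sum_j a_j\,\sigma_{s_j}(g_j):\ g_j\in\mathcal F_{L-1},\ s_j>0,\ \sum_j|a_j|\le1,\ b\in\mathbb R\Big\},
$$

where the sums are finite. These are the networks with $L$ hidden layers and path norm at most one. The path norm is the sum, over input-output paths, of the absolute product of the weights.

Every $f\in\mathcal F_L$ is $1$-Lipschitz for the $\ell_\infty$ distance, so its values lie in an interval of length at most $2$. For the ReLU $\sigma(z)=z_+=\max\{z,0\}$ we have $\sigma_s=\sigma$, and a large bias shows that $\mathcal F_{L-1}\subseteq\mathcal F_L$. The hypothesis class is $\mathcal H_L=\{f\in\mathcal F_L:\|f\|_\infty\le2\}$.

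Examples $(x,y)$ are drawn independently from an unknown distribution $\mathcal D$ on $\mathcal X\times[-1,1]$. The loss $\ell(z,y)$ is the absolute loss $|z-y|$, the squared loss $(z-y)^2$, or the hinge loss $(1-yz)_+$, for which $y\in\{\pm1\}$. The risk is $R_{\mathcal D}(f)=\mathbb E\,\ell(f(x),y)$.

A *$k$-attribute learner* takes a finite number of examples, sees their labels, and adaptively reads at most $k$ attributes of each. It may be randomized, and it outputs a function $F:\mathcal X\to\mathbb R$. The precision limit is

$$
\varepsilon_L(k,d)\ \stackrel{\rm def}{=}\ \inf_{\text{learners}}\ \sup_{\mathcal D}\Big(\mathbb E\,R_{\mathcal D}(F)-\inf_{f\in\mathcal H_L}R_{\mathcal D}(f)\Big),
$$

where the infimum allows any sample size.

Let $\mathcal P_k$ denote the polynomials of total degree at most $k$, and let $e_k(f)=\min_{p\in\mathcal P_k}\|f-p\|_\infty$. A monomial of degree at most $k$ involves at most $k$ attributes, which leads to the following learner.

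> **Algorithm 1: Learning from estimated moments.**
>
> **Input:** An accuracy $\xi\in(0,1)$ and a batch size $n_0$.
>
> **Fixed in advance:** A $\xi$-grid $Y$ of the labels and a finite $\xi$-net $\mathcal H'\subseteq\mathcal H_L$ in the supremum norm. For each $f\in\mathcal H'$ and $y\in Y$, a best approximation $\sum_\beta c_{f,y,\beta}x^\beta\in\mathcal P_k$ of $\ell(f(x),y)$.
>
> **Estimation phase:** For each $y\in Y$ and each monomial $x^\beta\in\mathcal P_k$, take $n_0$ fresh examples. Let $\hat m_{y,\beta}$ be the average of $x^\beta\,\mathbf 1\{\text{the label rounds to }y\}$.
>
> **Output:** An $f\in\mathcal H'$ minimizing $\hat R(f)=\sum_{y,\beta}c_{f,y,\beta}\,\hat m_{y,\beta}$.

The net exists because $\mathcal H_L$ is bounded and equicontinuous. To control the estimation error, we use the bound

$$
\sum_\beta|c_\beta|\le(6d+6)^k\|p\|_\infty\qquad\text{for }p=\sum_\beta c_\beta x^\beta\in\mathcal P_k. \tag{1}
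$$

To see this, expand $p$ in products of Chebyshev polynomials. There are at most $(d+1)^k$ terms, each with a coefficient of modulus at most $2^k\|p\|_\infty$. The absolute monomial coefficients of each product sum to at most $3^k$.

**Lemma 1.** *If $e_k(\ell(f(\cdot),y))\le\eta$ for all $f\in\mathcal H_L$ and all labels $y$, then $\varepsilon_L(k,d)\le2\eta$.*

*Proof.* On $[-2,2]\times[-1,1]$ each loss is at most $9$ and is $6$-Lipschitz in each argument. Hence the polynomials in Algorithm 1 are bounded by $18$. With $m_{y,\beta}=\mathbb E\,\hat m_{y,\beta}$, inequality (1) gives

$$
\max_{f\in\mathcal H'}|\hat R(f)-R_{\mathcal D}(f)|\le\eta+6\xi+18(6d+6)^k\sum_{y,\beta}|\hat m_{y,\beta}-m_{y,\beta}|.
$$

Each summand has expectation at most $n_0^{-1/2}$. Thus $((d+1)^k/\xi)^{O(1)}$ examples give expected excess risk $2\eta+O(\xi)$. Let $\xi\to0$. ∎

## III. Accuracy Analysis

In this section we bound the approximation error in Lemma 1. We use the standard duality for uniform approximation [19]: for real continuous $f$,

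$$
e_k(f)=\tfrac12\sup_{P,Q}\big(\mathbb E_Pf-\mathbb E_Qf\big), \tag{2}
$$

where $P,Q$ range over finitely supported probability measures on $\mathcal X$ whose expectations agree on $\mathcal P_k$.

### A. A commutator seminorm

For an integer $m\ge1$, call $(P,Q)$ an *$m$-pair* if the two measures are finitely supported and agree on $\mathcal P_{4m}$. We work in the complex spaces $L^2(P)$ and $L^2(Q)$. Let $V_j^P$ be the orthogonal complement of $\mathcal P_{j-1}$ in $\mathcal P_j$ inside $L^2(P)$, with $\mathcal P_{-1}=\{0\}$, and define $V_j^Q$ likewise. Since the supports are finite, these subspaces give orthogonal decompositions of the two spaces.

The two inner products agree on $\mathcal P_{2m}$. Therefore $Jp=p$ is a well-defined isometry from $V_j^P$ onto $V_j^Q$ for every $j\le2m$. Put

$$
\gamma_j=\min\{1,(2-j/m)_+\}.
$$

Let $\Gamma:L^2(P)\to L^2(Q)$ act as $\gamma_jJ$ on $V_j^P$ for $j<2m$, and as zero for $j\ge2m$. Then

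$$
\|\Gamma\|\le1,\qquad \Gamma p=p\ \text{ for }p\in\mathcal P_m,\qquad\Gamma^*1=1 .
$$

A bounded function $f$ acts on both spaces by multiplication. Define

$$
[\Gamma,f]=\Gamma f-f\Gamma,\qquad [f]_m\ \stackrel{\rm def}{=}\ \sup_{m\text{-pairs}}\big\|[\Gamma,f]\big\|,
$$

where the norm is the operator norm. This is a seminorm that vanishes on constants and satisfies $[f]_m\le2\|f\|_\infty$. We will use two identities. The first follows from $\Gamma1=1$ and $\Gamma^*1=1$:

$$
\mathbb E_Pf-\mathbb E_Qf=\langle1,[\Gamma,f]1\rangle_Q. \tag{3}
$$

The second follows by differentiating $e^{i(\theta-s)f}\Gamma e^{isf}$ in $s$:

$$
[\Gamma,e^{i\theta f}]=i\int_0^\theta e^{i(\theta-s)f}\,[\Gamma,f]\,e^{isf}\,ds. \tag{4}
$$

**Lemma 2.** *For real continuous $f$ and real $\theta$,*

$$
e_{4m}(f)\le\tfrac12[f]_m,\qquad [e^{i\theta f}]_m\le|\theta|\,[f]_m .
$$

*Moreover, $[h]_m\le2/m$ for every $h\in\mathcal F_0$.*

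*Proof.* The first inequality follows from (2) and (3), and the second from (4).

For the last claim, remove the bias, so that $\|h\|_\infty\le1$. In either space, multiplication by $h$ is self-adjoint and maps $\mathcal P_j$ into $\mathcal P_{j+1}$. It therefore connects $V_j$ only to $V_{j-1},V_j,V_{j+1}$. For $p\in V_j^P$ and $q\in V_i^Q$,

$$
\langle q,[\Gamma,h]p\rangle_Q=\gamma_i\langle J^{-1}q,hp\rangle_P-\gamma_j\langle q,hJp\rangle_Q,
$$

where a term with coefficient zero is omitted. Both terms vanish unless $|i-j|\le1$ and $\min\{i,j\}\le2m-1$. In that case $i+j+1\le4m$, so the two inner products are equal.

Hence $[\Gamma,h]$ has nonzero blocks only on the two diagonals $i=j\pm1$, and each block has norm at most $|\gamma_i-\gamma_j|\le1/m$. Each of these diagonals has norm at most $1/m$. ∎

### B. Passing through an activation

A function $\sigma$ is *operator Lipschitz with constant $K$* if $\|\sigma(A)-\sigma(A')\|\le K\|A-A'\|$ for all Hermitian matrices $A,A'$ of any common size. Every $\sigma_s$ then has the same constant.

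**Lemma 3.** *Let $g$ be a real function on $\mathcal X$ with values in an interval of length at most $2$.*

*(a) If $\sigma$ is operator Lipschitz with constant $K$, then $[\sigma(g)]_m\le K[g]_m$.*

*(b) If $[g]_m\le\eta$ and $\eta\ge2/m$, then $[g_+]_m\le(4+\ln\ln(4m))\,\eta$.*

*Proof.* Fix an $m$-pair.

(a) On $L^2(P)\oplus L^2(Q)$, let $A=g\oplus g$ and $Z=\begin{pmatrix}0&\Gamma^*\\ \Gamma&0\end{pmatrix}$. Apply the hypothesis to $A$ and $e^{itZ}Ae^{-itZ}$, divide by $|t|$, and let $t\to0$. This gives $\|Z\sigma(A)-\sigma(A)Z\|\le K\|ZA-AZ\|$. The two commutators have norms $\|[\Gamma,\sigma(g)]\|$ and $\|[\Gamma,g]\|$.

(b) If $g$ does not change sign, then $g_+$ is $g$ or $0$. So assume that it does, in which case $\|g\|_\infty\le2$. Let $\tilde g=\operatorname{sign}(g)\max\{|g|,1/(2m)\}$, with $\operatorname{sign}(0)=1$. Both $\|g-\tilde g\|_\infty$ and $\|g_+-\tilde g_+\|_\infty$ are at most $1/(2m)$.

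In the orthonormal bases of normalized point indicators, $[\Gamma,\tilde g]$ has entries $\Gamma_{x'x}(\tilde g(x)-\tilde g(x'))$. Split the rows and columns by the sign of $\tilde g$. Then $[\Gamma,\tilde g_+]$ equals $[\Gamma,\tilde g]$ on the block where both signs are positive, and vanishes where both are negative. On the two mixed blocks it is obtained by multiplying each entry by $a/(a+b)$, where $a>0$ and $-b<0$ are the two values of $\tilde g$.

Let $r=\ln(4m)>1$. Write $\ln a=c+u$ and $\ln b=c+v$, where $c$ is the midpoint of $[-\ln(2m),\ln2]$, so that $|u|,|v|\le r/2$. A classical sine transform gives

$$
\frac a{a+b}=\frac12+\frac12\tanh\frac{u-v}2=\frac12+\int_0^\infty\frac{\sin(\theta(u-v))}{\sinh(\pi\theta)}\,d\theta .
$$

Entrywise multiplication by a function of $u$ times a function of $v$ amounts to multiplication by two diagonal matrices. Consequently, entrywise multiplication by $\sin(\theta(u-v))$ multiplies the norm by at most $\min\{1,\theta r\}$. The first bound uses complex exponentials, and the second uses the subtraction formula for the sine. So the norm of a mixed block is multiplied by at most

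$$
\frac12+\int_0^\infty\frac{\min\{1,\theta r\}}{\sinh(\pi\theta)}\,d\theta\le\frac12+\frac1\pi+\frac{\ln r}\pi+0.03\le1+\frac{\ln r}\pi ,
$$

where we split the integral at $1/r$ and at $1$.

The mixed blocks occupy disjoint rows and columns. Thus $\|[\Gamma,\tilde g_+]\|\le(2+\pi^{-1}\ln r)\|[\Gamma,\tilde g]\|$, and

$$
\|[\Gamma,g_+]\|\le\Big(2+\frac{\ln r}\pi\Big)\Big(\eta+\frac1m\Big)+\frac1m\le(4+\ln r)\,\eta .\qquad∎
$$

### C. Passing through the loss

Applying Lemma 3(b) to the kink of the loss would cost one more factor of $\ln\ln k$. The next lemma avoids this by comparing characteristic functions to second order.

**Lemma 4.** *Let $f$ be real and continuous, with $[f]_m\le\eta$ and $[f]_{8m}\le\eta$. Then $e_{32m}(|f|)\le2\eta$.*

*Proof.* By Lemma 2, there is a real $p\in\mathcal P_{4m}$ with $\|f-p\|_\infty\le\eta/2$. It follows that $[p]_m$ and $[p]_{8m}$ are at most $2\eta$. Applying Lemma 2 to $\cos(sp)$ and $\sin(sp)$, we find for each real $s$ a polynomial $q_s\in\mathcal P_{4m}$ with

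$$
\|e^{isp}-q_s\|_\infty\le2\eta|s|.
$$

Now take an $8m$-pair and its operator $\Gamma$. Since $\Gamma$ fixes both $q_s$ and $pq_s$, we have $[\Gamma,p]q_s=0$. Hence $[\Gamma,p]$ sends the vector $e^{isp}$ to a vector of norm at most $4\eta^2|s|$. By (3) and (4),

$$
\big|\mathbb E_Pe^{i\theta p}-\mathbb E_Qe^{i\theta p}\big|\le\min\{2,\,2\eta^2\theta^2\}.
$$

The identity $|z|=\frac2\pi\int_0^\infty(1-\cos\theta z)\,\theta^{-2}d\theta$ now gives $\big|\mathbb E_P|p|-\mathbb E_Q|p|\big|\le8\eta/\pi$. By (2), $e_{32m}(|f|)\le4\eta/\pi+\eta/2\le2\eta$. ∎

Write $\kappa_k=4+\ln\ln(k+2)$.

**Theorem 5.** *Suppose that $\sigma$ is operator Lipschitz with constant $K\ge1$, or that $\sigma$ is the ReLU and $K=\kappa_k$. For all $k,d\ge1$, $L\ge0$, and $f\in\mathcal F_L$,*

$$
\max\{e_k(f),\ e_k(|f|),\ e_k(f_+)\}\le\frac{256\,K^L}k .
$$

*For the ReLU, every $f\in\mathcal F_{L+1}$ also satisfies $e_k(f)\le256\,\kappa_k^L/k$.*

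*Proof.* Each of these functions is within $1$ of a constant, so we may assume $k\ge32$. Let $m=\lfloor k/32\rfloor\ge k/64$. For $m'\in\{m,8m\}$ we have $4m'\le k$. Lemmas 2 and 3, the triangle inequality, and induction on $L$ give

$$
[f]_{m'}\le2K^L/m'\le128K^L/k .
$$

Lemma 4 then bounds $e_k(|f|)$. The other two bounds follow from $f=|f+b|-b$ for large $b$, and from $f_+=(f+|f|)/2$. The last assertion follows by approximating each unit of the last hidden layer separately. ∎

**Remark 1.** This section uses the cube only through its compactness and the inequality $|\langle w,x\rangle|\le1$. Theorem 5 therefore holds on the unit ball of any norm, with the dual norm on the first-layer weights. For path norm $V$, the errors are multiplied by $V$.

## IV. Indistinguishability Analysis

In this section we hide a sign from every set of $k$ attributes, while allowing a network to recover it.

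A *$(k,L,\Delta)$-sharing*, with $0<\Delta\le1/4$, consists of distributions $X_+,X_-$ on $\{\pm1\}^d$ and a network $g\in\mathcal F_L$ with $\|g\|_\infty\le1/2$. The distributions must have the same marginal on every set of at most $k$ coordinates, and

$$
\Pr_{x\sim X_\tau}\big[\,|g(x)-\tau\Delta|\le\Delta/100\,\big]\ge0.98\qquad\text{for }\tau=\pm1. \tag{5}
$$

### A. Sharing a secret along a tree

For $l=1,\dots,L$, choose a scale $s_l>0$, a unit vector $\psi_l$, and a Hermitian pencil $M_l(t)=A_l+tB_l$ with $\|M_l(t)\|\le1$ for $t\in[-1,1]$. Let $\nu_{l,t}$ be the spectral measure of $M_l(t)$ at $\psi_l$. This is the probability measure on the eigenvalues defined by

$$
\int\varphi\,d\nu_{l,t}=\psi_l^*\,\varphi(A_l+tB_l)\,\psi_l. \tag{6}
$$

If $\varphi$ is a polynomial of degree $j$, then (6) is a polynomial of degree at most $j$ in $t$. This is the source of the indistinguishability. The quantity that a network can recover is given by

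$$
G_0(t)=t,\qquad G_l(t)=\int\sigma_{s_l}(G_{l-1})\,d\nu_{l,t}-b_l,
$$

where $b_l$ is chosen so that $G_l(0)=0$.

**Lemma 6.** *Let $\delta=1/(200k)$ and $\Delta=|G_L(\delta)-G_L(-\delta)|/8$. If $\Delta>0$, then a $(k,L,\Delta)$-sharing exists for every $d\ge N^{L+1}$, where $N=\lceil(2500(L+1)/\Delta)^2\rceil$.*

*Proof.* Consider a tree in which every internal node has $N$ children and carries a value in $[-1,1]$. The root is at level $L$. A node at level $l\ge1$ with value $t$ gives its children independent values drawn from $\nu_{l,t}$. A node at level $0$ with value $t$ has $N$ leaves, which are independent signs with mean $t$. The leaves are the attributes, and any additional attributes are set to $1$.

*Secrecy.* Fix an assignment to $j$ leaves below a node. Its probability is a polynomial of degree at most $j$ in the value $t$ of that node. At level $0$, it is a product of $j$ factors $(1\pm t)/2$. At level $l$, it is a product over the children of expressions of the form (6), so the claim follows by induction. It thus suffices to give the root two distributions with the same first $k$ moments.

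Bernstein's inequality states that $|p'(t)|\le k\|p\|_\infty/\sqrt{1-t^2}$ for a polynomial $p$ of degree at most $k$ on $[-1,1]$. Hence

$$
|p(\delta)-p(-\delta)|\le4k\delta\|p\|_\infty=\|p\|_\infty/50 .
$$

By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\mu_+-\mu_-$ on $[-1,1]$ of total variation at most $1/50$. Taking $p=1$ shows that $\mu_+$ and $\mu_-$ have the same mass, at most $1/100$.

Add a unit atom at $\tau\delta$ to $\mu_{-\tau}$, normalize, and call the result $T_\tau$. Then $T_+$ and $T_-$ have the same first $k$ moments, and $T_\tau(\{\tau\delta\})\ge0.99$. Let $X_\tau$ be the law of the attributes when the root value is drawn from $T_\tau$.

*Recovery.* At a node of level $0$, let $f_0$ be the average of its leaves. At a node of level $l$, let $f_l$ be the average of $\sigma_{s_l}(f_{l-1})$ over its children, minus $b_l$. Then $f_l\in\mathcal F_l$. Both $f_l$ and $G_l$ take values in the interval $I_l$, where $I_0=[-1,1]$ and $I_l=\sigma_{s_l}(I_{l-1})-b_l$. Each $I_l$ has length at most $2$.

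Conditionally on the value $t$ of the node, we have

$$
\mathbb E|f_l-G_l(t)|\le(l+1)/\sqrt N. \tag{7}
$$

This is clear for $l=0$. For $l\ge1$, replace each child's $f_{l-1}$ by $G_{l-1}$ of that child's value. By induction this costs at most $l/\sqrt N$. What remains is an average of $N$ independent variables with mean $G_l(t)$ and variance at most $1$.

Set $g=\pm\frac14\big(f_L-\frac12(G_L(\delta)+G_L(-\delta))\big)$, using the sign of $G_L(\delta)-G_L(-\delta)$. Then $\|g\|_\infty\le1/2$ and $\Delta\le1/4$. Given the root value $\tau\delta$, inequality (7) and Markov's inequality show that $|g-\tau\Delta|>\Delta/100$ with probability at most $25(L+1)/(\Delta\sqrt N)\le0.01$. This proves (5). ∎

### B. Amplification by ReLU layers

We now choose pencils for which every ReLU layer multiplies the slope at the origin by a large factor. Fix an integer $n\ge2$, and put $\rho=3^{-n}$ and $a_i=3^{-i}$ for $1\le i\le n$. Let $H$ be the $n\times n$ matrix with zero diagonal and $H_{ij}=1/(j-i)$ for $i\ne j$. Hilbert's inequality states that $\|H\|\le\pi$. Define

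$$
A=\operatorname{diag}(a_1,\dots,a_n,-a_1,\dots,-a_n),\qquad
B=\frac1{2\pi}\begin{pmatrix}0&H\\H^{\mathsf T}&0\end{pmatrix},\qquad
\psi=\frac{(1,\dots,1)^{\mathsf T}}{\sqrt{2n}} .
$$

Then $\|A\|=1/3$ and $\|B\|\le1/2$. With $\delta_l=\rho^{10l}$, we take $\psi_l=\psi$, $s_l=1$, and

$$
M_l(t)=\rho^4\delta_{l-1}A+tB .
$$

**Lemma 7.** *For the ReLU and these pencils, every $0<\delta\le3^{-10nL}$ satisfies*

$$
G_L(\delta)-G_L(-\delta)\ge\Big(\frac{\ln n}{16\pi}\Big)^L\delta .
$$

*Proof.* Let $\mathcal C$ be the circle with center $1/2$ and radius $1/2$. It encloses the positive eigenvalues of $A$, excludes the negative ones, and is at distance at least $\rho$ from all of them. For $\varphi$ holomorphic near the closed unit disc, define

$$
S_\varphi(v)=\frac1{2\pi i}\oint_{\mathcal C}\varphi(z)\,\psi^{\mathsf T}(z-A-vB)^{-1}\psi\,dz .
$$

This function is holomorphic for $|v|<2\rho$. For $|v|\le\rho$ the resolvent has norm at most $2/\rho$, so

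$$
|S_\varphi(v)|\le\rho^{-1}\max_{\mathcal C}|\varphi|. \tag{8}
$$

For real $|v|\le\rho$, the eigenvalues of $A+vB$ lie in $(-1,1)\setminus\{0\}$. Then $S_\varphi(v)$ is the integral of $\varphi(z)\mathbf 1\{z>0\}$ against the spectral measure of $A+vB$ at $\psi$.

*The gain of one layer.* Let $\lambda=S_{\rm id}'(0)$, where ${\rm id}(z)=z$. The derivative of the resolvent at $v=0$ is $(z-A)^{-1}B(z-A)^{-1}$, and $B$ connects only eigenvalues of opposite signs. Taking residues gives

$$
\lambda=\frac1{2\pi n}\sum_{i\ne j}\frac1{j-i}\cdot\frac{a_i}{a_i+a_j}
=\frac1{2\pi n}\sum_{i<j}\frac1{j-i}\cdot\frac{a_i-a_j}{a_i+a_j}.
$$

The last fraction is at least $1/2$, and $\sum_{i<j}1/(j-i)=n\sum_{j=2}^n1/j$. Therefore

$$
\lambda\ge\frac1{4\pi}\sum_{j=2}^n\frac1j\ge\frac{\max\{1,\ln n\}}{8\pi}\ge\frac1{26}. \tag{9}
$$

*The induction.* We claim that for each $l$ there are a number $\Lambda_l\ge(\lambda/2)^l$ and a function $h_l$, holomorphic near the closed unit disc, such that

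$$
|h_l(u)-u|\le\tfrac12|u|^2\quad(|u|\le1),\qquad G_l(\delta_lu)=\Lambda_l\delta_l\,h_l(u)\quad(-1\le u\le1). \tag{10}
$$

For $l=0$, take $\Lambda_0=1$ and $h_0(u)=u$.

Assume (10) for $l-1$, and put $\varphi(z)=h_{l-1}(\rho^4z)/\rho^4$. On the unit disc $|\varphi(z)-z|\le\rho^4|z|^2/2$. In particular, on $[-1,1]$ the real number $\varphi(z)$ has the sign of $z$. Since $M_l(\rho^4\delta_{l-1}v)=\rho^4\delta_{l-1}(A+vB)$, it follows that for real $|v|\le\rho$,

$$
G_l(\rho^4\delta_{l-1}v)=\Lambda_{l-1}\,\rho^4\delta_{l-1}\big(S_\varphi(v)-S_\varphi(0)\big). \tag{11}
$$

Let $\lambda_l=S_\varphi'(0)$, which is real. Applying (8) and Cauchy's estimate to $\varphi-{\rm id}$ gives $|\lambda_l-\lambda|\le\rho^2/2\le1/162$. Hence $\lambda_l\ge\lambda/2\ge1/52$.

Since $|\varphi|\le2$ on $\mathcal C$, the $j$-th Taylor coefficient of $S_\varphi$ has modulus at most $2/\rho^{j+1}$. Consequently,

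$$
|S_\varphi(v)-S_\varphi(0)-\lambda_lv|\le4|v|^2/\rho^3\qquad(|v|\le\rho/2).
$$

Define $\Lambda_l=\lambda_l\Lambda_{l-1}$ and

$$
h_l(u)=\frac{S_\varphi(\rho^6u)-S_\varphi(0)}{\lambda_l\,\rho^6}.
$$

Then $|h_l(u)-u|\le208\rho^3|u|^2\le|u|^2/2$, because $\rho\le1/9$. Substituting $v=\rho^6u$ in (11) gives the second part of (10). This completes the induction.

Finally, (10) with $u=\pm\delta/\delta_L$ gives $G_L(\delta)\ge\Lambda_L\delta/2$ and $G_L(-\delta)\le-\Lambda_L\delta/2$. The lemma follows from (9). ∎

### C. From indistinguishability to excess risk

**Theorem 8.** *If a $(k,L,\Delta)$-sharing exists in dimension $d$, then $\varepsilon_L(k,d)\ge\Delta/5$ for the absolute and hinge losses. For the ReLU, we also have $\varepsilon_{L+1}(k,d)\ge\Delta/5$ for the squared loss, and $e_k(f)\ge\Delta/5$ for some $f\in\mathcal F_{L+1}$.*

*Proof.* For each loss we construct finitely supported distributions $\mathcal D_+,\mathcal D_-$, a function $f^\circ$, and hypotheses $f_+,f_-$ with three properties.

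1. The label together with any $k$ attributes has the same law under $\mathcal D_+$ and $\mathcal D_-$.
2. The function $f^\circ$ minimizes the risk under $(\mathcal D_++\mathcal D_-)/2$ among all functions.
3. The *gain* $R_{\mathcal D_\tau}(f^\circ)-R_{\mathcal D_\tau}(f_\tau)$, averaged over $\tau=\pm1$, is at least $\Delta/5$.

These properties suffice. Once the learner's randomness is fixed, the probability of a transcript is a product, over examples, of probabilities involving a label and at most $k$ attributes. By the first property, the output $F$ has the same law in both cases. By the other two, every $F$ has excess risk at least $\Delta/5$ on average over $\tau$.

Let $\bar X=(X_++X_-)/2$. In each construction below, the first property is inherited from the sharing.

*Absolute loss.* With probability $1/2$, draw $x\sim X_\tau$ and set $y=0$. Otherwise, draw $x\sim\bar X$ and set $y=2g(x)$. Under the mixture, the label given $x$ is equally likely to be $0$ or $2g(x)$, so $f^\circ=g$ is optimal. Take $f_\tau=g-\tau\Delta$.

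In the first branch the pointwise gain is $r_\tau=|g|-|g-\tau\Delta|$. It is always at least $-\Delta$, and it is at least $0.98\Delta$ on the event in (5). Thus $\mathbb E_{X_\tau}r_\tau\ge0.94\Delta$. In the second branch the gain is $r_{-\tau}$, whose mean under $\bar X$ is at least $(0.94-1)\Delta/2$. The total gain is at least $0.45\Delta$.

*Hinge loss.* With probability $1/2$, draw $x\sim X_\tau$ and set $y=1$. Otherwise, draw $x\sim\bar X$ and set $y=\operatorname{sign}g(x)$. Under the mixture, the label is $1$ where $g\ge0$ and is uniform where $g<0$. So $f^\circ=1+g$ is optimal. Take $f_\tau=1+g-\tau\Delta$.

In the first branch the gain is $(-g)_+-(\tau\Delta-g)_+$. By (5), its mean is at least $-0.03\Delta$ for $\tau=1$ and at least $0.97\Delta$ for $\tau=-1$. In the second branch, the gain averaged over $\tau$ is $0$ where $g<0$ and $-(\Delta-g)_+/2$ where $g\ge0$. By (5), its mean is at least $-0.015\Delta$. The average total gain is at least $(0.47-0.015)\Delta/2>\Delta/5$.

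*Squared loss.* Draw a uniform sign $y$ and then $x\sim X_{\tau y}$. Under the mixture, $y$ is independent of $x$, so $f^\circ=0$ is optimal. Let

$$
f=\tfrac12(g+\Delta)_+-\tfrac12(g-\Delta)_+-\tfrac\Delta2\ \in\ \mathcal H_{L+1},\qquad f_\tau=\tau f .
$$

Then $\|f\|_\infty\le\Delta/2$, and (5) gives $\mathbb E_{X_\tau}[\tau f]\ge0.475\Delta$. The gain is at least $0.95\Delta-\Delta^2/4>\Delta/5$. Since $X_+$ and $X_-$ agree on $\mathcal P_k$, (2) also gives $e_k(f)\ge0.475\Delta$. ∎

## V. The Precision Limit

We now combine the two analyses. Below, $c$ and $C$ denote positive absolute constants, and

$$
d_0(k,L)=\big(4\cdot10^6\,(L+1)\,k\big)^{2L+2}.
$$

This is at least the dimension required by Lemma 6 whenever $\Delta\ge1/(1600k)$.

**Theorem 9.** *Let $\sigma$ be the ReLU, $L\ge0$, and $k\ge1$. Let $\mathcal E$ denote any one of the following quantities:*

- *$\varepsilon_L(k,d)$ for the absolute loss or the hinge loss;*
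- *$\varepsilon_{L+1}(k,d)$ for the squared loss;*
- *$\sup_{f\in\mathcal F_{L+1}}e_k(f)$.*

*Then $\mathcal E\le C\kappa_k^L/k$ for every $d$. If $d\ge d_0(k,L)$, then $\mathcal E\ge c/k$, and for every integer $n\ge2$ with $11nL\le\ln k$,*

$$
\mathcal E\ge\frac1{8000\,k}\Big(\frac{\ln n}{16\pi}\Big)^L. \tag{12}
$$

*In particular, there are absolute constants $k_0$ and $\alpha>0$ such that, for $k\ge k_0$ and $d\ge d_0(k,L)$,*

$$
\frac{(c\ln\ln k)^L}k\le\mathcal E\le\frac{(C\ln\ln k)^L}k\qquad\text{if }1\le L\le\sqrt{\ln k}, \tag{13}
$$

*and $\mathcal E\ge c\,k^{\alpha-1}$ if $L\ge\ln k$.*

*Proof.* If $f\in\mathcal F_L$, then $f-y$ and $1-yf$ belong to $\mathcal F_L$. So Theorem 5 and Lemma 1 give the upper bound for the absolute and hinge losses. Theorem 5 also bounds the third quantity directly.

For the squared loss, let $p$ be a best approximation of $f\in\mathcal H_{L+1}$ of degree $\lfloor k/2\rfloor$. Its error $\eta$ is at most $\min\{1,C\kappa_k^L/k\}$. The polynomial $(p-y)^2\in\mathcal P_k$ is within $7\eta$ of $(f-y)^2$, and Lemma 1 applies.

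For the lower bounds, Lemma 6 with no hidden layer gives a sharing with $\Delta=1/(800k)$. Since $\mathcal F_0\subseteq\mathcal F_L$, Theorem 8 yields $\mathcal E\ge1/(4000k)$. This also proves (12) when $(\ln n/(16\pi))^L\le1$. Otherwise, note that $\delta\le1/k\le e^{-11nL}\le3^{-10nL}$. Lemmas 6 and 7 give a sharing with

$$
\Delta\ge\frac1{1600k}\Big(\frac{\ln n}{16\pi}\Big)^L,
$$

and Theorem 8 gives (12).

To obtain (13), take $n=\lfloor\sqrt{\ln k}/11\rfloor$. For the last assertion, take $n=\lceil e^{32\pi}\rceil$ and use only $L'=\lfloor\ln k/(11n)\rfloor\le L$ layers. Then (12) gives $\mathcal E\ge2^{L'}/(8000k)$, so $\alpha=\ln2/(11n)$ works. ∎

The next theorem identifies what causes the extra factors.

**Theorem 10.** *Let $\sigma$ be any $1$-Lipschitz activation, and consider the absolute or the hinge loss.*

*(a) If $\sigma$ is operator Lipschitz with constant $K\ge1$, then $\varepsilon_L(k,d)\le512K^L/k$ for all $L,k,d$.*

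*(b) If $\sigma$ is not operator Lipschitz, then $k\cdot\sup_d\varepsilon_1(k,d)\to\infty$ as $k\to\infty$.*

*(c) If $\sigma'(z)=\mathbb E\cos(\omega z)$ for some real random variable $\omega$, then for all $L$, all $k$, and all $d\ge d_0(k,0)$,*

$$
\frac1{4000\,k}\le\varepsilon_L(k,d)\le\frac{512}k .
$$

*Proof.* Part (a) follows from Theorem 5 and Lemma 1.

For (b), fix any $K>0$. There are Hermitian matrices $A_+,A_-$ with $r=\|A_+-A_-\|>0$, and a unit vector $\psi_1$, such that $|\psi_1^*(\sigma(A_+)-\sigma(A_-))\psi_1|\ge Kr$. With $\delta=1/(200k)$, take

$$
s_1=\frac r\delta,\qquad M_1(t)=\frac{\delta(A_++A_-)+t(A_+-A_-)}{2r}.
$$

For large $k$ we have $\|M_1(t)\|\le1$ on $[-1,1]$. Since $s_1M_1(\pm\delta)=A_\pm$, we get $|G_1(\delta)-G_1(-\delta)|\ge K\delta$. Lemma 6 and Theorem 8 give $\sup_d\varepsilon_1(k,d)\ge K/(8000k)$ for all large $k$.

For (c), write $\sigma(z)=\sigma(0)+\mathbb E[\sin(\omega z)/\omega]$, where the quotient means $z$ when $\omega=0$. The inequality $\|e^{i\omega A}-e^{i\omega A'}\|\le|\omega|\,\|A-A'\|$ shows that $\sigma$ is operator Lipschitz with constant $1$. This gives the upper bound.

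Since $\sigma'(0)=1$, we have $\sigma_s(g)-\sigma_s(0)\to g$ uniformly as $s\to0$ for every bounded $g$. Thus the uniform closure of $\mathcal F_L$ contains $\mathcal F_0$. Apply Theorem 8 to the $(k,0,1/(800k))$-sharing. The hypotheses $f_\tau$ in its proof are bounded by $7/4$, so they are uniform limits of members of $\mathcal H_L$. This gives the lower bound. ∎

**Remark 2.** Part (c) covers tanh, arctan, and the sine, whose derivatives are characteristic functions. It also covers the logistic sigmoid and the error function when they are scaled to have unit slope at the origin.

Algorithm 1 searches over a net of the hypothesis class. For the squared loss, this search can be replaced by polynomial regression, a standard approach to agnostic learning [20].

**Corollary 11.** *Let $0<\varepsilon<1/100$. Under the squared loss and any distribution, expected excess risk $\varepsilon$ relative to $\mathcal H_L$ can be achieved with $2j$ attributes per example, using $(d+1)^{O(j)}$ examples and arithmetic operations. For the ReLU and fixed $L\ge1$, one may take $j=O(\varepsilon^{-1}(\ln\ln\varepsilon^{-1})^{L-1})$. For the activations in Theorem 10(c), one may take $j=O(1/\varepsilon)$ uniformly in $L$.*

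*Proof.* By Theorem 5, we can choose such a $j\ge1/\varepsilon$ so that every $f\in\mathcal H_L$ is within $\varepsilon/14$ of some $p\in\mathcal P_j$. Then $R_{\mathcal D}(p)\le R_{\mathcal D}(f)+\varepsilon/2$. By (1), the coefficient vector of $p$ lies in the Euclidean ball of radius $W=3(6d+6)^j$, in dimension $D\le(d+1)^j$.

Up to a constant, the risk of a coefficient vector $w$ is $w^{\mathsf T}\Sigma w-2b^{\mathsf T}w$. Each entry of $\Sigma$ and $b$ is the mean of a function, bounded by $1$, of the label and at most $2j$ attributes. Estimate each entry from $n_0$ examples. Project the estimate of $\Sigma$ onto the positive semidefinite cone, which does not increase its Frobenius error.

The estimated objective is convex, and its expected uniform error on the ball is at most $(W^2+2W)D/\sqrt{n_0}$. This is at most $\varepsilon/8$ for some $n_0=(d+1)^{O(j)}$. Minimizing the objective over the ball to accuracy $\varepsilon/4$ completes the proof. ∎

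## VI. Conclusion and Discussions

We determined how accurately a network of bounded path norm can be learned from $k$ attributes per example in high dimension. At fixed depth, each additional ReLU layer multiplies the precision limit by a factor of order $\log\log k$, and logarithmically many layers multiply it by at least a power of $k$. Layers of tanh units cost nothing. Although the data and the networks are scalar, both the upper and the lower bounds are governed by the action of the activation on matrices.

Several questions remain open. The two sides of (13) differ by a factor exponential in $L$, and we have not found the true exponent of $k$ at logarithmic depth; our constant $\alpha$ is very small. The ReLU lower bounds use the cube and dimension $((L+1)k)^{O(L+1)}$. We do not know whether the iterated logarithms persist on the Euclidean ball, or when $d$ is close to $k$. Finally, for the absolute and hinge losses, our learner reaches the optimal order with $(d+1)^{O(k)}$ examples, but we have no comparable bound on its running time.
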